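# A short convergence proof for Euler approximations to optimization of Lipschitzian neutral differential inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of L. Wang's convergence theorems for Euler approximations to Bolza problems with neutral functional differential inclusions. If the right-hand side is locally bounded, locally Lipschitzian in the states and a.e. continuous in time, and the history is $C^1$, then a given trajectory is a strong limit of discrete ones. If, in addition, the cost satisfies standard continuity conditions, is convex in the velocities, and the problem is relaxation stable, then the solutions of penalized discrete problems converge strongly to a given optimal solution. The published statements need corrections to the difference scheme and to the choice of endpoint tolerances. We show this by examples and prove the corrected statements.

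*Keywords:* Neutral differential inclusions; Euler scheme; Strong convergence; Relaxation

## 1. Introduction

Let $F:\mathbb R^{2n}\times[a,b]\rightrightarrows\mathbb R^n$, $f:\mathbb R^{4n}\times[a,b]\to\mathbb R$ and $\varphi:\mathbb R^{2n}\to\mathbb R$ be given. We study the problem $(P)$ of minimizing

$$J[x]=\varphi(x(a),x(b))+\int_a^b f\big(x(t),x(t-\tau),\dot x(t),\dot x(t-\tau),t\big)\,dt \tag{1.1}$$

over functions $x:[a-\tau,b]\to\mathbb R^n$ that are absolutely continuous on $[a,b]$ and satisfy

$$\begin{cases}\dot x(t)-A(t)\dot x(t-\tau)\in F(x(t),x(t-\tau),t)&\text{a.e. on }[a,b],\\ x(t)=c(t)&\text{on }[a-\tau,a),\end{cases} \tag{1.2}$$

$$(x(a),x(b))\in\Omega. \tag{1.3}$$

Here $\tau>0$, the matrix function $A$ is continuous, and $\Omega\subset\mathbb R^{2n}$ is closed. A jump $x(a)\ne c(a)$ is allowed. Our proofs apply equally if it is excluded.

Wang [9] treated the Euler approximation of $(P)$, following Mordukhovich [5] for ordinary inclusions and Mordukhovich and Wang [7] for neutral inclusions in Hale form. His main result, [9, Theorem 4.1], is the strong convergence of discrete optimal solutions. Most of the work lies in [9, Theorem 2.1], the strong approximation of a given trajectory. That proof builds an auxiliary arc from step functions, bounds its residual by the averaged modulus of continuity [3], constructs a second arc by projections, and compares the two by recursive estimates. The same plan is used in the later papers of Mordukhovich and Tian [6, Theorem 3.1] and Bouach, Haddad and Mordukhovich [1, Theorem 4.1].

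We use one arc and take the upper limit before solving any inequality. The pointwise upper limit $e(t)$ of the velocity errors satisfies

$$e(t)\le M e(t-\tau)+2\ell_F\int_a^t e(s)\,ds,$$

and so vanishes a.e. No auxiliary arc, averaged modulus or discrete Gronwall lemma is needed. The argument also gives a.e. convergence of the approximating velocities, though no explicit error bound.

The individual devices are classical. Nearest-point selection is that of Filippov [4] and of Mordukhovich's proximal algorithm [5]. Passing to an upper limit in an integral inequality is familiar from the theory of successive approximations [2, Chapter 2], and the delay is removed by the method of steps. In Section 4 we keep the penalization and weak compactness strategy of [5,9]. The only outside results we use are textbook facts on Lebesgue integration and weak convergence.

Fix a trajectory $\bar x$ of (1.2), and let $\mathbb B$ denote the closed unit ball. Our standing assumptions are those of [9].

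- **(A1)** An open set $U$ contains $c([a-\tau,a])\cup\bar x([a,b])$. On $U\times U\times[a,b]$ the values of $F$ are nonempty, closed and contained in $m_F\mathbb B$, and
$$F(x_1,y_1,t)\subset F(x_2,y_2,t)+\ell_F(|x_1-x_2|+|y_1-y_2|)\mathbb B .$$
- **(A2)** At almost every $t\in[a,b]$, the mapping $F(x,y,\cdot)$ is Hausdorff continuous, uniformly in $(x,y)\in U\times U$.
- **(A3)** $c\in C^1[a-\tau,a]$.

Thus, for a.e. $t$ and uniformly in $x,y,x',y'\in U$,

$$\operatorname{haus}\big(F(x',y',s),F(x,y,t)\big)\le \ell_F(|x'-x|+|y'-y|)+o(1)\quad\text{as }s\to t. \tag{1.4}$$

For $N\in\mathbb N$ put $h=\tau/N$ and $t_j=a+jh$ for $j=-N,\dots,k$, where $t_k\le b<t_k+h$. Put $t_{k+1}=b$. We usually suppress the dependence on $N$. Given vectors $x_{-N},\dots,x_{k+1}$ with $x_j=c(t_j)$ for $j<0$, define

$$v_j=\frac{c(t_{j+1})-c(t_j)}h\quad(j<0),\qquad v_j=\frac{x_{j+1}-x_j}h\quad(0\le j\le k).$$

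These vectors form a *discrete trajectory* if

$$v_j-A(t_j)v_{j-N}\in F(x_j,x_{j-N},t_j),\qquad j=0,\dots,k. \tag{1.5}$$

For $t\in[a-\tau,b]$ let $j=j(N,t)$ be the index with $t_j\le t<t_j+h$. The extended trajectory and velocity are

$$x^N(t)=x_j+(t-t_j)v_j,\qquad \dot x^N(t)=v_j .$$

Note that $j(N,t-\tau)=j(N,t)-N$. By (A3), $x^N\to c$ and $\dot x^N\to\dot c$ uniformly on $[a-\tau,a)$.

We define $v_{-1}$ through $c(a)$ because, in the presence of a jump, the quotient $(x_0-x_{-1})/h$ would make the velocities unbounded in $L^2$. Without a jump the two definitions agree.

Inclusion (1.5) is what results from replacing the two derivatives in (1.2) by Euler differences, as prescribed in [9]. The formula printed there, however, is

$$x_{j+1}-A(t_{j+1})x_{j+1-N}\in x_j-A(t_j)x_{j-N}+hF(x_j,x_{j-N},t_j). \tag{1.6}$$

For constant $A$ and no jump, (1.5) and (1.6) coincide. For variable $A$, (1.6) has to be corrected.

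**Example 1.1.** Let $n=1$, $[a,b]=[0,1]$, $\tau=1$, $A(t)=t$, $F\equiv\{0\}$, and $c\equiv\bar x\equiv1$. The only solution of (1.6) with $x_0=1$ has $x_j=1+t_j$ for $0\le j\le N$, so it does not converge to $\bar x$. Thus Theorem 2.1 of [9] fails for (1.6). So does Theorem 4.1 of [9]: take $\varphi=f=0$, $\Omega=\mathbb R^2$, $U=\mathbb R$, and $\delta=2$ in (3.3) below.

Finally we record a velocity bound. Let $M=\max|A(t)|$ and fix an integer $m>(b-a)/\tau$. Iterating $|v_j|\le M|v_{j-N}|+m_F$ at most $m$ times gives

$$|v_j|\le R:=\max\{1,M\}^m\big(\max|\dot c|+m\,m_F\big). \tag{1.7}$$

This applies to every discrete trajectory with $x_0,\dots,x_k\in U$. In the same way, $|\dot{\bar x}|\le R$ a.e.

## 2. Convergence of discrete trajectories

In this section we approximate the given trajectory by solutions of (1.5).

**Theorem 2.1.** *Let $\bar x$ be a trajectory of (1.2), and let (A1)–(A3) hold. For all large $N$ there are discrete trajectories $z^N$ with $z_0=\bar x(a)$ such that $z^N\to\bar x$ uniformly on $[a-\tau,b]$, and $\dot z^N\to\dot{\bar x}$ a.e. and in $L^2[a-\tau,b]$.*

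**Proof.** Put $z_j=\bar x(t_j)$ for $j\le0$. Since we do not yet know that the nodes stay in $U$, write $\hat z_j=z_j$ if $z_j\in U$, and $\hat z_j=\bar x(t_j)$ otherwise. For $j=0,\dots,k$ in turn, let $v_j$ be a point of the compact set

$$A(t_j)v_{j-N}+F(\hat z_j,\hat z_{j-N},t_j)$$

nearest to $q_j:=[\bar x(t_{j+1})-\bar x(t_j)]/h$, and set $z_{j+1}=z_j+hv_j$. The bound (1.7) holds. Hence, in either case of the definition of $\hat z_j$,

$$|\hat z_{j(N,t)}-\bar x(t)|\le|z^N(t)-\bar x(t)|+Rh\le\int_{a-\tau}^t|\dot z^N-\dot{\bar x}|\,ds+Rh. \tag{2.1}$$

The second inequality uses that $z^N$ and $\bar x$ agree at $a-\tau$ and at $a$. Define

$$e(t)=\limsup_{N\to\infty}|\dot z^N(t)-\dot{\bar x}(t)|,\qquad E(t)=\int_{a-\tau}^t e(s)\,ds .$$

Then $0\le e\le2R$ a.e., and $E(a)=0$ by (A3). By Fatou's lemma for bounded sequences, the upper limit of the left side of (2.1) is at most $E(t)$.

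Fix $t\in(a,b)$ at which (1.2) and (1.4) hold, and let $j=j(N,t)$. For large $N$ we have $j<k$. Since $\bar x$ is differentiable at $t$ and $t_j\le t<t_{j+1}$, it follows that $q_j\to\dot{\bar x}(t)$. Now

$$\dot{\bar x}(t)\in A(t)\dot{\bar x}(t-\tau)+F(\bar x(t),\bar x(t-\tau),t),$$

so the choice of $v_j$ and (1.4) give

$$|v_j-q_j|\le|q_j-\dot{\bar x}(t)|+|A(t_j)v_{j-N}-A(t)\dot{\bar x}(t-\tau)|+\ell_F\big(|\hat z_j-\bar x(t)|+|\hat z_{j-N}-\bar x(t-\tau)|\big)+o(1).$$

Here $v_j=\dot z^N(t)$, $v_{j-N}=\dot z^N(t-\tau)$ and $A(t_j)\to A(t)$. Taking upper limits, we obtain

$$e(t)\le Me(t-\tau)+\ell_F\big(E(t)+E(t-\tau)\big)\quad\text{a.e. on }[a,b]. \tag{2.2}$$

Suppose that $E(s)=0$ for some $s\in[a,b)$. On $[s,s+\tau]\cap[a,b]$ the delayed terms in (2.2) vanish a.e., so $\dot E\le\ell_FE$. Thus $\exp(-\ell_Ft)E(t)$ is nonincreasing there, and $E=0$ on that interval. Starting from $s=a$, we reach $E(b)=0$ in finitely many steps.

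Therefore $\dot z^N\to\dot{\bar x}$ a.e., and in $L^2$ by bounded convergence. By (2.1), $z^N\to\bar x$ uniformly. Since $c([a-\tau,a])\cup\bar x([a,b])$ is a compact subset of $U$, for large $N$ we have $\hat z_j=z_j$ for all $j\le k$. Then $z^N$ satisfies (1.5). $\square$

## 3. Discrete optimization problems

From now on $\bar x$ is an optimal solution to $(P)$, which is understood to have finite cost. Fix any $\delta>0$ such that the compact set

$$K:=\big(c([a-\tau,a])\cup\bar x([a,b])\big)+\delta\mathbb B$$

lies in $U$, and let $0\le\eta_N\to0$. As in [9], problem $(P_N)$ is to minimize

$$J_N[x^N]=\varphi(x_0,x_{k+1})+h\sum_{j=0}^kf(x_j,x_{j-N},v_j,v_{j-N},t_j)+\int_a^b|\dot x^N-\dot{\bar x}|^2dt \tag{3.1}$$

over the discrete trajectories satisfying

$$x_0=\bar x(a),\qquad(x_0,x_{k+1})\in\Omega+\eta_N\mathbb B, \tag{3.2}$$

$$|x_j-\bar x(t_j)|\le\delta,\qquad j=0,\dots,k+1. \tag{3.3}$$

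We omit the term $|x_0-\bar x(a)|^2$ of [9], which vanishes by (3.2). Note that (1.7) gives

$$|x_{k+1}-x^N(b)|\le Rh. \tag{3.4}$$

Call the tolerances $\eta_N\to0$ *admissible* if some sequence of discrete trajectories $z^N$, with $z^N\to\bar x$ uniformly and $\dot z^N\to\dot{\bar x}$ in $L^2$, satisfies (3.2) for all large $N$. By (3.4), such a sequence is feasible for $(P_N)$ when $N$ is large.

Admissible tolerances exist by Theorem 2.1 and (3.4). With $z^N$ from that theorem, we may take any $\eta_N\to0$ such that

$$\eta_N\ge|z_{k+1}-\bar x(b)|.$$

This is the customary choice [5,6].

In [9] the sequence $\eta_N\to0$ is said to be arbitrary, but the proof uses the feasibility of $z^N$. This is our second correction. It loses no valid case: if discrete optimal solutions converge strongly to $\bar x$, they themselves show that the tolerances are admissible. The next example shows that admissibility is not automatic.

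**Example 3.1.** Let $n=1$, $[a,b]=[0,1]$, $\tau=1$, $A=c=\varphi=f=0$, $F(x,y,t)=[2-2t,2]$, and $\Omega=\{0\}\times\{1,2\}$. Then $\bar x(t)=2t-t^2$ is optimal. Take $U=\mathbb R$, $\delta=2$ and $\eta_N=h/2$. Here $k=N$, and every discrete trajectory with $x_0=0$ has

$$x_{k+1}\ge h\sum_{j=0}^N(2-2t_j)=1+h .$$

Thus (3.2) forces $|x_{k+1}-2|\le h/2$. Feasible trajectories exist: take $v_j=2$ for $0\le j<N$ and $v_N=0$. No sequence of them converges uniformly to $\bar x$, because $\bar x(1)=1$.

The relaxed problem $(R)$ is obtained by replacing the inclusion in (1.2) with

$$\dot x(t)-A(t)\dot x(t-\tau)\in\operatorname{co}F(x(t),x(t-\tau),t)\quad\text{a.e. on }[a,b]. \tag{3.5}$$

In [9] its integrand is defined by adding to $f(x,y,z,w,t)$ the indicator of $F(x,y,t)$ in a further variable $v$, convexifying in $v$, and evaluating at $v=\dot x(t)-A(t)\dot x(t-\tau)$. Since $f$ does not depend on $v$, the convexification is $f$ plus the indicator of $\operatorname{co}F(x,y,t)$. So $(R)$ is the problem of minimizing $J$ subject to (3.5), the history $c$, and (1.3).

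**Definition 3.2.** Problem $(P)$ is *relaxation stable* if $\inf(P)=\inf(R)$.

## 4. Convergence of discrete optimal solutions

For the main theorem we add the remaining two assumptions of [9].

- **(A4)** $\varphi$ is continuous on $U\times U$. The function $f(\xi,t)$ is continuous in $\xi\in U\times U\times\mathbb R^{2n}$, uniformly in $t\in[a,b]$. At almost every $t$ it is continuous in time, uniformly in $\xi$.
- **(A5)** For a.e. $t$, the function $f(x,y,z,w,t)$ is convex in $(z,w)$.

**Theorem 4.1.** *Let $\bar x$ be an optimal solution to $(P)$, let (A1)–(A5) hold, and let $(P)$ be relaxation stable. Form $(P_N)$ with the scheme (1.5) and admissible tolerances. Then $(P_N)$ has optimal solutions for all large $N$. For every sequence $\bar x^N$ of such solutions, $\bar x^N\to\bar x$ uniformly on $[a-\tau,b]$ and $\dot{\bar x}^N\to\dot{\bar x}$ in $L^2[a-\tau,b]$.*

**Proof.** For large $N$ the feasible set of $(P_N)$ is nonempty. It is compact by (A1) and (3.3), and $J_N$ is continuous on it. Hence optimal solutions exist.

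We first reduce to a bounded integrand. Let

$$T_t=(\bar x(t)+\delta\mathbb B)\times(\bar x(t-\tau)+\delta\mathbb B)\times R\mathbb B\times R\mathbb B .$$

These convex sets lie in the compact set $K\times K\times R\mathbb B\times R\mathbb B$, on which the functions $f(\cdot,t)$ are uniformly equicontinuous. Subdividing segments shows that the oscillation of $f(\cdot,t)$ on $T_t$ is at most a constant $C$ independent of $t$. The function $g(t)=f(\bar x(t),\bar x(t-\tau),0,0,t)$ is continuous a.e. by (A4), and integrable because $J[\bar x]$ is finite. Subtracting $g$ from $f$ preserves (A4) and (A5), and changes $J$ and each $J_N$ only by a constant. We may therefore assume that $|f(\cdot,t)|\le C$ on $T_t$.

Next, consider any feasible trajectories $x^N$ of $(P_N)$ that converge uniformly to an arc $x$, possibly along a subsequence. For $t\in[a,b]$ and $j=j(N,t)$ we have $x_j\to x(t)$ and $x_{j-N}\to x(t-\tau)$. Also $x_{k+1}\to x(b)$ by (3.4), and $|x-\bar x|\le\delta$ by (3.3). On the closed convex set $V=\{v\in L^2[a-\tau,b]:|v|\le R\text{ a.e.}\}$ define

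$$I_x[v]=\int_a^bf\big(x(t),x(t-\tau),v(t),v(t-\tau),t\big)\,dt .$$

This functional is convex by (A5), and norm continuous by bounded convergence. We claim that

$$\operatorname{dist}\big(\dot x^N(t)-A(t)\dot x^N(t-\tau);\,F(x(t),x(t-\tau),t)\big)\to0\quad\text{a.e. on }[a,b], \tag{4.1}$$

$$J_N[x^N]=\varphi(x(a),x(b))+I_x[\dot x^N]+\int_a^b|\dot x^N-\dot{\bar x}|^2dt+o(1). \tag{4.2}$$

Indeed, (4.1) follows from (1.5), (1.4) and $|(A(t_j)-A(t))v_{j-N}|\le R|A(t_j)-A(t)|\to0$. As for (4.2), the term $h\sum f$ in (3.1) differs by at most $Ch$ from the integral over $[a,b]$ of the step function $f(x_j,x_{j-N},v_j,v_{j-N},t_j)$, where $j=j(N,t)$. The difference

$$f(x_j,x_{j-N},v_j,v_{j-N},t_j)-f(x(t),x(t-\tau),v_j,v_{j-N},t)$$

is bounded by $2C$ and tends to zero a.e. by (A4). Bounded convergence and the continuity of $\varphi$ give (4.2).

Apply (4.2) to the sequence $z^N$ in the definition of admissibility. This gives $J_N[z^N]\to J[\bar x]$, and so, by optimality,

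$$\limsup_{N\to\infty}J_N[\bar x^N]\le J[\bar x]. \tag{4.3}$$

Let $\rho$ be the upper limit of $\int_a^b|\dot{\bar x}^N-\dot{\bar x}|^2dt$. Pass to a subsequence along which these integrals tend to $\rho$ and $\dot{\bar x}^N$ converges weakly in $L^2[a-\tau,b]$ to some $v\in V$. Put $x=c$ on $[a-\tau,a)$ and $x(t)=\bar x(a)+\int_a^tv\,ds$ on $[a,b]$. Then $\dot x=v$ a.e. The arcs $\bar x^N$ converge to $x$ pointwise on $[a,b]$, and hence uniformly, being $R$-Lipschitzian there. So (4.1) and (4.2) apply to them.

By Mazur's theorem there are convex combinations $w_p$ of the functions $\dot{\bar x}^N$, $N\ge p$, of this subsequence that converge to $\dot x$ in $L^2$ and a.e. The distance to the compact convex set $\operatorname{co}F(x(t),x(t-\tau),t)$ is a convex function. Hence (4.1) passes to the $w_p$ with $\operatorname{co}F$ in place of $F$, and $x$ satisfies (3.5). Since $\Omega$ is closed and $\eta_N\to0$, it also satisfies (1.3). Thus $x$ is feasible for $(R)$. Moreover, by continuity and convexity,

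$$I_x[\dot x]=\lim_{p\to\infty}I_x[w_p]\le\limsup_{N\to\infty}I_x[\dot{\bar x}^N].$$

Combining this with (4.2), (4.3) and relaxation stability, we get

$$J[x]+\rho\le\limsup_{N\to\infty}J_N[\bar x^N]\le J[\bar x]=\inf(R)\le J[x].$$

As $J[x]$ is finite, $\rho=0$. So the whole sequence $\dot{\bar x}^N$ converges to $\dot{\bar x}$ in $L^2[a,b]$, and integration from $a$ gives $\bar x^N\to\bar x$ uniformly on $[a,b]$. On $[a-\tau,a)$ both convergences hold by (A3). $\square$
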